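# Convergence of the limited memory conjugate gradient method under mean bounds on the condition numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Zhang proved that preconditioned CG_DESCENT and its limited memory version satisfy $\liminf\|g_k\|=0$, assuming a Wolfe line search, a bounded level set, a Lipschitz gradient, and uniform bounds on the preconditioners. We keep the first three assumptions and replace the last by a bound on an average. Suppose that the power mean of order $q\in(0,\infty]$ of the first $k+1$ condition numbers is $O(K_k)$, where $K_k$ is nondecreasing. We prove convergence whenever $\sum_k K_k^{-3/2-1/(2q)}=\infty$. In dimension at least three, with Armijo parameter below $1/2$, the condition is exact: for every $q$ and every such $K_k$ with a convergent series, the method can fail. For convex objectives the exact condition is $\sum_k1/K_k=\infty$. The same condition is exact, without convexity, for the limited memory method with the default parameter $\theta=1$ and secant preconditioners in the subspace. These last two conditions are already exact in dimension two.

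**Key words.** nonlinear conjugate gradients, CG_DESCENT, limited memory, variable preconditioning, global convergence, Wolfe line search

**AMS subject classifications.** 90C06, 90C26, 65K05

## 1. Introduction.

We study the preconditioned conjugate gradient method of Hager and Zhang [8] for the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable. The preconditioner $P_k$ may change at every iteration. The main theorem of [8], Theorem 6.2, states that the gradients cannot stay bounded away from zero. Besides standard conditions on $f$ and the line search, it requires positive constants $\gamma_0,\gamma_1,\gamma_2$ such that

$$\|P_k\|\le\gamma_0,\qquad g_{k+1}^TP_kg_{k+1}\ge\gamma_1\|g_{k+1}\|^2,\qquad d_k^TP_k^\dagger d_k\ge\gamma_2\|d_k\|^2\tag{1.2}$$

for all $k$. Convergence of the limited memory method [8, Theorem 6.3] is deduced from this theorem. For the L-BFGS matrices [12] used in the implementation, the bounds are verified in [8] only when $f$ is strongly convex.

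Two consequences of our results illustrate what can happen without (1.2). First, suppose that the condition number of $P_k$ is bounded except when $k$ is a perfect square, where it is $k^{100}$. Then the method still converges. Second, suppose only that the condition number is $O(k^{0.7})$. Then the method can fail, although preconditioned steepest descent converges under the same bound. Thus the size of the worst preconditioners does not by itself decide convergence.

In this paper we find the exact conditions in terms of averages. Section 2 defines an effective condition number $\kappa_k\ge1$. It is bounded under (1.2), and it is at most $\operatorname{cond}(P_k)$ when $P_k$ is positive definite. Its power means are

$$M_q(k)=\Big(\frac1{k+1}\sum_{j=0}^k\kappa_j^q\Big)^{1/q},\qquad M_\infty(k)=\max_{j\le k}\kappa_j,\qquad M_0(k)=\Big(\prod_{j=0}^k\kappa_j\Big)^{1/(k+1)}.\tag{1.3}$$

Table 1.1 summarizes the results. For instance, in the general case it is enough that the arithmetic mean of the condition numbers be $O(k^{1/2})$, or that their maximum be $O(k^{2/3})$. We also give an explicit iteration bound, which shows that a bounded geometric mean is enough.

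**Table 1.1.** *Conditions on a nondecreasing sequence $K_k$ under which $M_q(k)=O(K_k)$ guarantees $\liminf\|g_k\|=0$. Conditions (C1)–(C3) of section 2 are assumed, $0<q\le\infty$, $\delta$ is the Armijo parameter, and $m$ is the memory.*

| Setting | Sufficient condition | Also necessary when |
|---|---|---|
| General preconditioned method | $\sum K_k^{-3/2-1/(2q)}=\infty$ | $n\ge3$, $\delta<1/2$ |
| Limited memory method | $\sum K_k^{-3/2-1/(2q)}=\infty$ | $n,m\ge3$, $\delta<1/2$ |
| General method, convex $f$ | $\sum K_k^{-1}=\infty$ | $n\ge2$ |
| Limited memory method, $\theta=1$, secant matrices | $\sum K_k^{-1}=\infty$ | $n,m\ge2$ |

The closest earlier result that we know of is the theorem of [8] itself. Sun, Liu, and Liu [16] observe that (1.2) is restrictive and hard to verify. They, and earlier Liu, Liu, and Dai [13], obtain convergence for different limited memory algorithms in which the quasi-Newton update is modified. Al-Baali et al. [1] study damped quasi-Newton preconditioners. In contrast, we leave the iteration of [8] unchanged and ask which preconditioners it tolerates. A related question for trust region methods with unbounded model Hessians was treated by Powell [15] and Toint [17]; see also Leconte and Orban [11]. The condition used there, divergence of a series formed from a running maximum, is the model for our case $q=\infty$.

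Our convergence proof builds on an idea of Gilbert and Nocedal [6], also used in [7]: if the gradients stay large, then the directions turn slowly while the steps cannot all be short, which is impossible in a bounded set. We make this quantitative through a weighted discrete form of the inequality of Fáry [5] and Chakerian [2] between the length and total curvature of a curve. The main new estimate, Lemma 3.2, charges each badly conditioned iteration an amount that is independent of its condition number.

In the counterexamples we prescribe the iterates first, as do Powell [14], Dai [3], and Diao [4]. Choosing variable preconditioners adversarially is an idea that Knyazev and Lashuk [10] used for linear systems.

Section 2 states the method and proves estimates for one iteration. Section 3 bounds the length of the path of iterates from both sides. Section 4 recalls the limited memory algorithm. The convergence theorems are in section 5, and the counterexamples are in section 6.

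**Notation.** We write $g_k$ for the gradient at $x_k$, as a column vector, and set $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean, $P^\dagger$ is the pseudoinverse of $P$, and $\operatorname{cond}(P)$ is the spectral condition number. The letters $c$ and $C$, without subscripts, denote positive constants that do not depend on iteration indices and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. Preconditioned CG_DESCENT.

Starting from $x_0$ and a descent direction $d_0$, the iteration of [8] is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-P_kg_{k+1}+\beta_k^+d_k,\tag{2.1}$$

where

$$\beta_k=\frac{y_k^TP_kg_{k+1}-\theta_k\tau_k\,y_k^TP_ky_k}{d_k^Ty_k},\qquad \tau_k=\frac{d_k^Tg_{k+1}}{d_k^Ty_k},\tag{2.2}$$

$$\beta_k^+=\max\Big\{\beta_k,\ \eta\,\frac{d_k^Tg_k}{d_k^TP_k^\dagger d_k}\Big\},\qquad\eta>0.\tag{2.3}$$

The method stops if a gradient vanishes, so we assume throughout that $g_k\ne0$ for all $k$. Each $P_k$ is symmetric and positive semidefinite, with $g_{k+1}^TP_kg_{k+1}>0$ and $d_k^TP_k^\dagger d_k>0$. We use the first three conditions of [8, Theorem 6.2], except that $\theta_k$ is allowed to vary:

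**(C1)** $1/4<\theta_{\min}\le\theta_k\le\theta_{\max}<\infty$.

**(C2)** For some $0<\delta\le\sigma<1$, the stepsizes $\alpha_k>0$ satisfy the Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.$$

**(C3)** The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ has finite diameter $D$, and $\nabla f$ is Lipschitz on $\mathcal L$ with constant $L$.

In place of (1.2), we work with the quantities

$$\pi_k=\max\Big\{\|P_k\|,\frac{\|d_k\|^2}{d_k^TP_k^\dagger d_k}\Big\},\qquad \kappa_k=\frac{\pi_k\|g_{k+1}\|^2}{g_{k+1}^TP_kg_{k+1}},\qquad \rho_k=\frac{\|g_{k+1}\|}{\sqrt{\kappa_k}}.\tag{2.4}$$

Under (1.2), we have $1\le\kappa_k\le\max\{\gamma_0,1/\gamma_2\}/\gamma_1$. If $d_k$ lies in the range of $P_k$, then $\pi_k=\|P_k\|$. In particular, $\kappa_k\le\operatorname{cond}(P_k)$ when $P_k$ is positive definite.

Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad p_k=-g_k^Tu_k,\qquad w_k=y_k^Tu_k,\qquad L_\sigma=\frac L{1-\sigma}.$$

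If $p_k>0$, then (C2) and (C3) give

$$(1-\sigma)p_k\le w_k\le\|y_k\|\le L\ell_k,\qquad|\tau_k|=\Big|1-\frac{p_k}{w_k}\Big|\le\frac1{1-\sigma}.\tag{2.5}$$

The first estimate in the next lemma is the known sufficient descent property [7, 8], with a smaller constant. The other two control how quickly the slope $p_k$ can decrease and how far the direction can turn.

**Lemma 2.1.** *Suppose that (C1)–(C3) hold, and put*
$$c_0=1-\frac1{2\sqrt{\theta_{\min}}},\qquad c_1=\frac{2+\sqrt{\theta_{\max}}/2}{c_0},\qquad c_2=\frac{2(1+\eta)}{c_0}.$$
*Then for every $k$ we have $p_k>0$ and*

$$-g_{k+1}^Td_{k+1}\ge c_0\,g_{k+1}^TP_kg_{k+1},\tag{2.6}$$

$$\frac{\rho_k}{p_{k+1}}\le c_1\frac{\|y_k\|}{w_k}\le c_1L_\sigma\frac{\ell_k}{p_k},\tag{2.7}$$

$$\|u_{k+1}-u_k\|\le c_2\frac{p_k+p_{k+1}}{\rho_k}.\tag{2.8}$$

*Proof.* We argue by induction, assuming $p_k>0$. Write $g=g_{k+1}$ and omit the subscript $k$ elsewhere. Multiplying $P$ by a positive scalar multiplies $d_{k+1}$ by that scalar and leaves $\rho$ unchanged. We may therefore assume $\pi=1$. With $Y=(y^TPy)^{1/2}$, this gives
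$$g^TPg=\rho^2,\qquad\|Pg\|\le\rho,\qquad Y\le\|y\|,\qquad|y^TPg|\le Y\rho.$$

The untruncated direction is $\tilde d=-Pg+bu$, where $b=(y^TPg-\theta\tau Y^2)/w$. Put $S=\rho^2+\theta\tau^2Y^2$, so that $|\tau|Y\rho\le S/(2\sqrt\theta)$. Since $g^Tu=\tau w$,
$$-g^T\tilde d=S-\tau y^TPg\ge c_0S.$$
Using $w\le\|y\|$, we also obtain
$$\rho\|\tilde d\|\le\frac{\|y\|}w\big(2\rho^2+\theta|\tau|Y\rho\big)\le\frac{\|y\|}w\Big(2+\frac{\sqrt\theta}2\Big)S.$$
Thus $\tilde d$ belongs to the convex set of vectors $z$ satisfying
$$-g^Tz\ge c_0\rho^2\quad\text{and}\quad\rho\|z\|\le c_1\frac{\|y\|}w(-g^Tz).$$
The vector $-Pg$ also belongs to this set. Since $\beta_k^+$ lies between $\beta_k$ and $0$, the direction $d_{k+1}$ is a convex combination of $\tilde d$ and $-Pg$. Together with (2.5), this proves (2.6), $p_{k+1}>0$, and (2.7).

If $p_k\ge\rho$, then (2.8) holds because $c_2\ge2$. Suppose that $p_k<\rho$. By (2.3) and $\pi=1$, we have $\beta_k^+\|d_k\|\ge-\eta p_k$. Hence $d_{k+1}=v+b'u$ with $b'\ge0$ and $\|v\|\le(1+\eta)\rho$. Since $\big|\|d_{k+1}\|-b'\big|\le\|v\|$, it follows that
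$$\|u_{k+1}-u\|\le\frac{2\|v\|}{\|d_{k+1}\|}.$$
By (2.6), $\|d_{k+1}\|\ge c_0\rho^2/p_{k+1}$, and (2.8) follows. □

Summing the first inequality in (C2) and using $p_k\le L_\sigma\ell_k$ gives Zoutendijk's estimate [18] in the form

$$\sum_kp_k^2\le L_\sigma\sum_k\ell_kp_k\le\Gamma^2,\qquad\Gamma^2:=\frac{L_\sigma\,(f(x_0)-\min f)}{\delta}.\tag{2.9}$$

In particular, $p_k\le\Gamma$ for all $k$.

*Remark.* For preconditioned steepest descent, $d_{k+1}=-P_kg_{k+1}$, we have $p_{k+1}\ge\rho_k$. By (2.9), that method satisfies $\liminf\|g_k\|=0$ whenever $\sum1/\kappa_k=\infty$.

## 3. Length of the path of iterates.

We begin with a lower bound, which involves the preconditioners only through their geometric mean.

**Lemma 3.1.** *Suppose that (C1)–(C3) hold and that $\|g_k\|\ge\epsilon>0$ for $k\le N+1$. Then*
$$\sum_{k=0}^N\ell_k\ge\frac{(N+1)\,\epsilon}{c_1L_\sigma\sqrt{M_0(N)}}\Big(\frac{p_0}\Gamma\Big)^{1/(N+1)}.$$

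*Proof.* By (2.7), $c_1L_\sigma\ell_k\ge\epsilon\kappa_k^{-1/2}p_k/p_{k+1}$. Apply the arithmetic-geometric mean inequality. The product of the ratios $p_k/p_{k+1}$ is $p_0/p_{N+1}\ge p_0/\Gamma$. □

For the upper bound, we choose thresholds $\omega_k$ and treat the iterations with $\rho_k<\omega_k$ as exceptional. The bound does not depend on how small $\rho_k$ is at those iterations.

**Lemma 3.2.** *Suppose that (C1)–(C3) hold. Let $0\le i\le N$, let $\omega_i\ge\dots\ge\omega_N>0$, and let $\mathcal B=\{k:i\le k<N,\ \rho_k<\omega_k\}$. Then*
$$\sum_{k=i}^N\omega_k^2\ell_k\le c_3D\Big(\omega_i^2+\Gamma^2+\sum_{k\in\mathcal B}\omega_k^2\Big),\tag{3.1}$$
*where $c_3$ depends only on $c_1$ and $c_2$.*

*Proof.* Put
$$E_k=\omega_k\min\{p_k,\omega_k\},\qquad W=\sum_{k\in\mathcal B}\omega_k^2.$$
For fixed $p>0$, the function $\omega\mapsto\omega^2-\omega\min\{p,\omega\}$ is nondecreasing. Hence
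$$\omega_k\min\{p_{k+1},\omega_k\}\le E_{k+1}+\omega_k^2-\omega_{k+1}^2.\tag{3.2}$$

We first bound $\sum E_k$. Let $i\le k<N$ with $k\notin\mathcal B$. There are three cases.

1. If $p_{k+1}\le2p_k$, then (2.7) gives $E_k\le\rho_kp_k\le2c_1L_\sigma\ell_kp_k$.
2. If $\omega_k\le2p_k$, then $E_k\le2p_k^2\le2c_1L_\sigma\ell_kp_k$.
3. Otherwise $p_k<\frac12\min\{p_{k+1},\omega_k\}$, and (3.2) gives $E_k\le\frac12(E_{k+1}+\omega_k^2-\omega_{k+1}^2)$.

For $k\in\mathcal B$ and for $k=N$, we use $E_k\le\omega_k^2$. Adding these bounds and applying (2.9) yields
$$\sum_{k=i}^NE_k\le\frac12\sum_{k=i}^NE_k+\omega_i^2+2c_1\Gamma^2+W.\tag{3.3}$$

Next we bound the turning of the directions. We always have $\|u_{k+1}-u_k\|\le2\le c_2$. For $k\notin\mathcal B$, this fact, (2.8), and (3.2) imply
$$\begin{aligned}\omega_k^2\|u_{k+1}-u_k\|&\le c_2\omega_k\big(\min\{p_k,\omega_k\}+\min\{p_{k+1},\omega_k\}\big)\\&\le c_2\big(E_k+E_{k+1}+\omega_k^2-\omega_{k+1}^2\big).\end{aligned}$$
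For $k\in\mathcal B$, the left side is at most $c_2\omega_k^2$. Therefore, by (3.3),
$$\sum_{k=i}^{N-1}\omega_k^2\|u_{k+1}-u_k\|\le c_2\big(5\omega_i^2+8c_1\Gamma^2+5W\big).\tag{3.4}$$

Finally, $\ell_k=u_k^T(x_{k+1}-x_k)$, and summation by parts gives
$$\begin{aligned}\sum_{k=i}^N\omega_k^2\ell_k&=\omega_N^2u_N^T(x_{N+1}-x_i)+\sum_{k=i}^{N-1}(\omega_k^2u_k-\omega_{k+1}^2u_{k+1})^T(x_{k+1}-x_i)\\&\le D\Big(\omega_i^2+\sum_{k=i}^{N-1}\omega_{k+1}^2\|u_{k+1}-u_k\|\Big).\end{aligned}$$
Combining this with (3.4) proves (3.1). □

## 4. The limited memory algorithm.

The algorithm of [8, section 5] is the iteration (2.1)–(2.3) with $d_0=-g_0$ and three kinds of preconditioners. It has a memory $m$ and parameters $0<\eta_0<\eta_1<1$, and it maintains a subspace $\mathcal S$. Let the columns of $Z$ be an orthonormal basis of $\mathcal S$, and write $\widehat v=Z^Tv$. By *step $k$* we mean the computation of $d_{k+1}$.

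1. **Standard step.** While $\mathcal S$ is not frozen, it is the span of the last $\min\{m,k+1\}$ directions $d_k,d_{k-1},\dots$. If $\operatorname{dist}(g_{k+1},\mathcal S)>\eta_0\|g_{k+1}\|$, then $P_k=I$. Otherwise $\mathcal S$ is frozen, and step $k$ is a subspace step.
2. **Subspace step.** If $\mathcal S$ is frozen and $\operatorname{dist}(g_{k+1},\mathcal S)<\eta_1\|g_{k+1}\|$, then $P_k=Z\widehat P_kZ^T$, where $\widehat P_k$ is a preconditioner on the subspace.
3. **Exit step.** If $\mathcal S$ is frozen and $\operatorname{dist}(g_{k+1},\mathcal S)\ge\eta_1\|g_{k+1}\|$, then $P_k=Z\widehat P_kZ^T+\sigma_k(I-ZZ^T)$, and $\mathcal S$ is released. Here $\sigma_k$ is a scalar in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

Every exit step immediately follows a subspace step. At both subspace and exit steps, $d_k\in\mathcal S$.

The number $\kappa_k$ can be bounded using quantities of dimension at most $m$. Let $\widehat\pi_k=\max\{\|\widehat P_k\|,\ \|\widehat d_k\|^2/\widehat d_k^T\widehat P_k^\dagger\widehat d_k\}$, and define

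$$\widehat\kappa_k=\begin{cases}1&\text{at a standard step},\\[2pt]\widehat\pi_k\|\widehat g_{k+1}\|^2/\widehat g_{k+1}^T\widehat P_k\widehat g_{k+1}&\text{at a subspace step},\\[2pt]\max\{1,\widehat\pi_k/\sigma_k\}&\text{at an exit step}.\end{cases}$$

At a subspace step, $\pi_k=\widehat\pi_k$ and $\|\widehat g_{k+1}\|^2\ge(1-\eta_1^2)\|g_{k+1}\|^2$. At an exit step, $\pi_k=\max\{\widehat\pi_k,\sigma_k\}$ and
$$g_{k+1}^TP_kg_{k+1}\ge\sigma_k\eta_1^2\|g_{k+1}\|^2.\tag{4.1}$$
Consequently,
$$\kappa_k\le\max\{\eta_1^{-2},(1-\eta_1^2)^{-1}\}\,\widehat\kappa_k.\tag{4.2}$$

We write $\widehat M_q(k)$ for the means (1.3) formed from the $\widehat\kappa_j$. The hypothesis of [8, Theorem 6.3] is (1.2) for the subspace quantities, and it implies that $\widehat\kappa_k$ is bounded.

## 5. Convergence analysis.

The following elementary lemma converts bounds on partial sums into bounds on weighted sums.

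**Lemma 5.1.** *Let $K_k>0$ be nondecreasing, let $a,\nu>0$, and put $S_N=\sum_{k=0}^NK_k^{-\nu}$. Let $z_0,z_1,\dots$ be nonnegative.*

(i) *If $z_0+\dots+z_k\ge(k+1)K_k^{a-\nu}$ for all $k$, then $\sum_{k=0}^Nz_kK_k^{-a}\ge\min\{1,a/\nu\}S_N$.*

(ii) *If $z_0+\dots+z_k\le(k+1)K_k^{a-\nu}$ for all $k$, then $\sum_{k=0}^Nz_kK_k^{-a}\le\max\{1,a/\nu\}S_N$.*

*Proof.* Put $t_k=1/K_k$ for $k\le N$, and $t_{N+1}=0$. Summation by parts gives
$$\sum_{k=0}^Nz_kt_k^a=\sum_{k=0}^N(z_0+\dots+z_k)(t_k^a-t_{k+1}^a),\qquad S_N=\sum_{k=0}^N(k+1)(t_k^\nu-t_{k+1}^\nu).$$
For $t\in[0,1]$, Bernoulli's inequality shows that
$$\min\{1,a/\nu\}(1-t^\nu)\le1-t^a\le\max\{1,a/\nu\}(1-t^\nu).$$
Take $t=t_{k+1}/t_k$ and compare the two sums term by term. □

We can now prove the main result. Theorem 6.2 of [8] is contained in the case where $q=\infty$ and $K_k$ is constant.

**Theorem 5.2.** *Suppose that the iteration (2.1)–(2.3) satisfies (C1)–(C3) and the following condition:*

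**(C4′)** *For some $q\in(0,\infty]$ and some nondecreasing sequence $K_k>0$,*
$$M_q(k)=O(K_k)\qquad\text{and}\qquad\sum_{k=0}^\infty K_k^{-3/2-1/(2q)}=\infty.$$

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose instead that $\|g_k\|\ge\epsilon>0$ for all $k$. After rescaling $K_k$, we may assume that $1\le M_q(k)\le K_k$. Put $\nu=3/2+1/(2q)$ and $S_N=\sum_{k\le N}K_k^{-\nu}$.

Since $M_0(k)\le M_q(k)$ and $p_0\le\Gamma$, Lemma 3.1 gives $\ell_0+\dots+\ell_k\ge c(k+1)K_k^{-1/2}$ for every $k$. By Lemma 5.1(i) with $a=\nu-1/2$, there is a constant $c_4>0$ such that
$$\sum_{k=0}^N\ell_kK_k^{1/2-\nu}\ge c_4S_N\quad\text{for all }N.\tag{5.1}$$

Let $\Lambda\ge1$, and apply Lemma 3.2 with $i=0$ and $\omega_k^2=\epsilon^2K_k^{1/2-\nu}/\Lambda$. With (5.1), this yields
$$c_4S_N\le c_3D\Big(1+\frac{\Lambda\Gamma^2}{\epsilon^2}+\sum_{k\in\mathcal B}K_k^{1/2-\nu}\Big).\tag{5.2}$$
If $k\in\mathcal B$, then $\epsilon^2/\kappa_k\le\rho_k^2<\omega_k^2$, and so $\kappa_k>\Lambda K_k^{\nu-1/2}$.

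When $q=\infty$, we have $\nu-1/2=1$. Hence $\mathcal B$ is empty, and (5.2) shows that $S_N$ is bounded.

When $q<\infty$, we have $(1+q)(\nu-1/2)=q+\nu$. Hence
$$\sum_{k\in\mathcal B}K_k^{1/2-\nu}\le\Lambda^{-q}\sum_{k=0}^N\kappa_k^qK_k^{-q-\nu}\le\Lambda^{-q}\Big(1+\frac q\nu\Big)S_N,$$
where the second inequality is Lemma 5.1(ii) with $z_k=\kappa_k^q$ and $a=q+\nu$. Choose $\Lambda$ so large that $c_3D\Lambda^{-q}(1+q/\nu)\le c_4/2$. Then (5.2) again shows that $S_N$ is bounded.

In both cases we have contradicted (C4′). □

Constant thresholds in Lemma 3.2 give an iteration bound that requires no growth assumption on $\kappa_k$.

**Proposition 5.3.** *Suppose that (C1)–(C3) hold, that $\|g_k\|\ge\epsilon>0$ for $k\le N+1$, and that $N+1\ge\log(\Gamma/p_0)$. Then for every $T>1$,*
$$N+1\le e\,c_1c_3\,\frac{L_\sigma D}{\epsilon}\sqrt{M_0(N)}\,\Big(1+\frac{T\Gamma^2}{\epsilon^2}+\#\{k\le N:\kappa_k>T\}\Big).\tag{5.3}$$
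*Consequently, under (C1)–(C3), $\liminf_NM_0(N)<\infty$ implies $\liminf_k\|g_k\|=0$.*

*Proof.* Inequality (5.3) follows from Lemma 3.1 and Lemma 3.2 with $i=0$ and $\omega_k^2=\epsilon^2/T$.

For the second statement, suppose that $\|g_k\|\ge\epsilon$ for all $k$ and that $M_0(N)\le G$ for infinitely many $N$. Since every $\kappa_k\ge1$, the cardinality in (5.3) is at most $(N+1)\log G/\log T$ for these $N$. For a sufficiently large fixed $T$, its contribution to the right side is at most $(N+1)/2$. Then (5.3) bounds $N$, a contradiction. □

The next two theorems use Carleman's inequality [9, Theorem 334], which states that for nonnegative $z_k$,
$$\sum_{N=0}^\infty(z_0z_1\cdots z_N)^{1/(N+1)}\le e\sum_{k=0}^\infty z_k.\tag{5.4}$$

**Theorem 5.4.** *Suppose that (C1)–(C3) hold, that $f$ is convex, and that $\sum_k1/M_0(k)=\infty$. Then $f(x_k)\to\min f$ and $g_k\to0$. In particular, this holds if $M_q(k)=O(K_k)$ for some $q\in[0,\infty]$ and $\sum1/K_k=\infty$.*

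*Proof.* We first recall why the standard inequality $\|y_k\|^2\le Ls_k^Ty_k$ holds under (C3). The set $\mathcal L$ is convex and has interior points. Along a segment in its interior, sufficiently fine mollifications of $f$ have Hessians between $0$ and $LI$. Their gradient differences therefore have the form $y=As$ with $0\preceq A\preceq LI$, so $\|y\|^2\le Ls^Ty$. The inequality passes to $f$ in the limit, and to all segments in $\mathcal L$ by continuity.

Thus $\|y_k\|^2\le L\ell_kw_k$. By (2.5) and (2.7),
$$\rho_k^2\frac{p_k^2}{p_{k+1}^2}\le c_1^2\frac{L\ell_kp_k^2}{w_k}\le c_1^2L_\sigma\ell_kp_k.$$
If $\|g_k\|\ge\epsilon>0$ for all $k$, then applying (5.4) to the left side and using (2.9) gives
$$\epsilon^2\frac{p_0^2}{\Gamma^2}\sum_N\frac1{M_0(N)}\le e\,c_1^2\Gamma^2,$$
which is a contradiction. Hence $\liminf\|g_k\|=0$.

By convexity, $f(x_k)-\min f\le D\|g_k\|$. Since $f(x_k)$ decreases, it converges to $\min f$. Every cluster point of the bounded sequence $x_k$ is therefore a minimizer, and so $g_k\to0$. □

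We now turn to the limited memory algorithm. Part (b) below covers the implementation in [8], where $\theta_k=1$ and $\widehat P_k$ is an L-BFGS matrix. Convexity is not assumed in either part.

**Theorem 5.5.** *Suppose that the algorithm of section 4 satisfies (C1)–(C3). Let $q\in(0,\infty]$, let $K_k>0$ be nondecreasing, and suppose that $M_q(k)=O(K_k)$ or $\widehat M_q(k)=O(K_k)$. Then $\liminf\|g_k\|=0$ in each of the following cases:*

(a) *$\sum K_k^{-3/2-1/(2q)}=\infty$.*

(b) *$\sum1/K_k=\infty$, $\theta_k=1$ for all $k$, and $\widehat P_k\widehat y_k=\widehat s_k$ at every subspace step and exit step.*

*Proof.* By (4.2), $M_q(k)=O(K_k)$ under either hypothesis. Part (a) then follows from Theorem 5.2.

For part (b), we may assume $q<\infty$, because $M_1\le M_\infty$. Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. We bound the slope produced by each kind of step.

*Subspace steps.* Since $s_k\in\mathcal S$, we have $Z\widehat P_kZ^Ty_k=s_k$. For $\theta_k=1$, the contribution of this matrix to the numerator of (2.2) is
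$$s_k^Tg_{k+1}-\tau_ks_k^Ty_k=0,$$
as observed in [8, Proposition 2.1]. Hence $d_{k+1}=-P_kg_{k+1}$, and $p_{k+1}\ge\rho_k$. This gives
$$p_{k+1}^{-2}\le\kappa_k/\epsilon^2.\tag{5.5}$$

*Exit steps.* The formula (2.2) is linear in $P_k$, and the subspace part again contributes zero. The gradients are bounded on $\mathcal L$, so (2.5) gives
$$|\beta_k^+|\,\|d_k\|\le|\beta_k|\,\|d_k\|\le\sigma_k\frac{\|y_k\|\big(\|g_{k+1}\|+|\tau_k|\|y_k\|\big)}{w_k}\le\frac{C\sigma_k}{p_k}.$$
Also, $\|P_kg_{k+1}\|\le g_{k+1}^TP_kg_{k+1}/\rho_k$. By (2.6) and (4.1), it follows that $1/p_{k+1}\le C(1/\rho_k+1/p_k)$. Step $k-1$ was a subspace step, so (5.5) yields
$$p_{k+1}^{-2}\le C(\kappa_k+\kappa_{k-1}).\tag{5.6}$$

*Standard steps.* Suppose that steps $i,\dots,j-1$ are all standard. At these steps, $\rho_k=\|g_{k+1}\|\ge\epsilon$. Lemma 3.2 with $\omega_k=\epsilon$ gives $\ell_i+\dots+\ell_j\le c_3D(1+\Gamma^2/\epsilon^2)$. By (2.7) and the inequality $t\le e^t$,
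$$2^{j-i}\frac{p_i}{p_j}\le\prod_{k=i}^{j-1}\frac{2c_1L_\sigma\ell_k}\epsilon\le\exp\Big(\frac{2c_1L_\sigma}{\epsilon}\sum_{k=i}^{j-1}\ell_k\Big)\le C.$$
Thus the sum of $p_j^{-2q}$ over a maximal string of standard steps beginning with step $i$ is at most $Cp_i^{-2q}$. Here either $i=0$, or step $i-1$ is an exit step and (5.6) applies to $p_i$.

Combining the three cases, we obtain
$$\sum_{k=0}^Np_{k+1}^{-2q}\le C\Big(p_0^{-2q}+\sum_{k=0}^N\kappa_k^q\Big)\le C(N+1)K_N^q.$$
By the arithmetic-geometric mean inequality, $(p_1^2\cdots p_{N+1}^2)^{1/(N+1)}\ge c/K_N$. Now (5.4) and (2.9) give $\sum1/K_N<\infty$, a contradiction. □

For example, with unmodified L-BFGS matrices and $\theta_k=1$, it suffices that the arithmetic mean of the $\widehat\kappa_j$ be $O(k\log k)$. A bound on the mean can also be enforced during the computation, using only subspace quantities.

**Corollary 5.6.** *Suppose that the algorithm of section 4 satisfies (C1)–(C3), and fix $A\ge1$. At each subspace or exit step, let any symmetric positive definite $\widehat P_k$ be proposed. Accept it if*
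$$\widehat\kappa_0+\dots+\widehat\kappa_k\le A(k+1)^{3/2},\tag{5.7}$$
*and otherwise use $\widehat P_k=\sigma_kI$, with $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. Then $\liminf\|g_k\|=0$. If the proposed matrices have eigenvalues in a fixed compact subinterval of $(0,\infty)$, only finitely many are rejected.*

*Proof.* Standard steps and steps with a rejected proposal have $\widehat\kappa_k=1$. The right side of (5.7) increases by at least $1$ at each step, so (5.7) holds for all $k$. Apply Theorem 5.5(a) with $q=1$ and $K_k=\sqrt{k+1}$. Under the last hypothesis, the sum tested in (5.7) is $O(k)$, so the test eventually always succeeds. □

## 6. Counterexamples.

Throughout this section, $\eta$, the Wolfe parameters, and a sequence $\theta_k$ satisfying (C1) are fixed. All the stepsizes we construct satisfy the *strong* Wolfe conditions, which are (C2) together with $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

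We work in the smallest dimension stated in each result. For larger $n$, add $\frac12\|x'\|^2$ to $f$, where $x'$ denotes the additional variables, and start at $x'=0$. In Theorems 6.2 and 6.3, extend $P_k$ by $\|P_k\|I$.

The first construction moves back and forth across a bounded region in which $f$ is an indefinite quadratic.

**Lemma 6.1.** *Let $\delta<1/2$. Let $\alpha_k\in(0,1]$ satisfy $1/2\le\alpha_{k+1}/\alpha_k\le2$. Suppose that this sequence is a concatenation of finite nonempty blocks $B_0,B_0,B_1,B_1,\dots$, each occurring twice in succession. Suppose also that the entries of each block sum to at most $3$, and that the squares of the first entries of the blocks are summable.*

*Then there are a function $f\in C^\infty(\mathbb R^3)$, equal to $\frac12\|x\|^2$ outside a compact set, and a run of (2.1)–(2.3) with strong Wolfe stepsizes $\alpha_k$ and positive definite $P_k$, such that*
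$$\|g_k\|\ge1\quad\text{and}\quad\operatorname{cond}(P_k)\le C\alpha_k^{-2}\quad\text{for all }k.$$

*Proof.* Let
$$\varphi(x)=x^{(1)}x^{(2)}+x^{(3)},$$
whose gradient is $(x^{(2)},x^{(1)},1)^T$. Choose $\tau>0$ so small that
$$\tau\le\sigma(1-\tau),\qquad\tfrac12-\tau\ge\delta(1+\tau),\qquad\tau\le\frac1{256\,\theta_{\max}}.\tag{6.1}$$
In particular, $\tau<1/64$.

*The iterates.* Let $\varsigma_k=1$ in the first copy of each block and $\varsigma_k=-1$ in the second. Let $r_k=8^{-i}$, where $i=0,1,\dots$ is the position of $k$ in its block. Put $\tau_k=-\varsigma_k\varsigma_{k+1}\tau$. Starting from $x_0=0$, define
$$d_k=(\varsigma_k,\ \varsigma_kr_k/2,\ \zeta_k)^T,\qquad x_{k+1}=x_k+\alpha_kd_k,$$
where $\zeta_k$ is chosen so that
$$g_k^Td_k=-(1-\tau_k)\alpha_kr_k.$$
Here $g_k$ is the gradient of $\varphi$, and the choice is possible because its third component is $1$. We then have $y_k=\alpha_k\varsigma_k(r_k/2,1,0)^T$, and hence
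$$y_k^Td_k=\alpha_kr_k,\qquad g_{k+1}^Td_k=\tau_k\alpha_kr_k,\qquad y_k^Td_{k+1}=\varsigma_k\varsigma_{k+1}\alpha_k\frac{r_k+r_{k+1}}2.\tag{6.2}$$
Thus $\tau_k$ agrees with its definition in (2.2). Since $\varphi$ is quadratic,
$$\varphi(x_k)-\varphi(x_{k+1})=(\tfrac12-\tau_k)\alpha_k^2r_k.$$
By (6.1), the strong Wolfe conditions hold.

The first two coordinates of $x_k$ stay in $[0,3]$ and return to zero after each pair of blocks. In a block whose first entry is $a$,
$$\sum\alpha_k^2r_k\le a^2\sum_{i\ge0}(4/8)^i=2a^2.$$
Hence $\varphi(x_k)$ is bounded, and so is the third coordinate of $x_k$. Using a smooth cutoff, choose $f$ equal to $\varphi$ on an open ball containing the iterates and equal to $\frac12\|x\|^2$ outside a larger ball. Then $1\le\|g_k\|\le5$.

*The preconditioners.* Fix $k$, and write $g=g_{k+1}$, $y=y_k$, $\alpha=\alpha_k$, and $r=\max\{r_k,r_{k+1}\}$. Set $b=1$ if $k$ and $k+1$ are in the same block, and $b=0$ otherwise. Define $v=bd_k-d_{k+1}$.

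If $b=1$, then $r=r_k$, and (6.2) gives
$$g^Tv=(1-\tau_{k+1})\alpha_{k+1}r/8-\tau\alpha r,\qquad y^Tv=7\alpha r/16.$$
If $b=0$, then $r=r_{k+1}=1$, and
$$g^Tv=(1-\tau_{k+1})\alpha_{k+1},\qquad y^Tv=\alpha(r_k+1)/2.$$
In both cases the first two components of $v$ are at most $r$ in absolute value. The third component is determined by these two and by $g^Tv$. Therefore
$$\alpha r/64\le g^Tv\le3\alpha r,\qquad|y^Tv|\le\alpha r,\qquad\|v\|\le Cr.\tag{6.3}$$

Put
$$Q=-\frac{y^Td_{k+1}}{\theta_k\tau_k}=\frac{\alpha(r_k+r_{k+1})}{2\theta_k\tau}.$$
By (6.1), $128\alpha r\le Q\le C\alpha r$, while (6.3) gives $(y^Tv)^2/g^Tv\le64\alpha r$. Let $\Pi=I-gg^T/\|g\|^2$. The third components of $y$ and $g$ are $0$ and $1$, so $\|y\|/\|g\|\le\|\Pi y\|\le\|y\|$. Thus $\|\Pi y\|\asymp\alpha$. Define
$$P_k=\frac{vv^T}{g^Tv}+\xi\Pi,\qquad\xi=\frac{Q-(y^Tv)^2/g^Tv}{\|\Pi y\|^2}\asymp\frac r\alpha.$$

This matrix is positive definite and satisfies $P_kg=v$ and $y^TP_ky=Q$. Formula (2.2) gives
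$$\beta_k=\frac{y^Tv+y^Td_{k+1}}{y^Td_k}=b\ge0.$$
Hence no truncation occurs, and (2.1) produces $-v+bd_k=d_{k+1}$, as required.

By (6.3), $\|P_k\|\le Cr/\alpha$. In an orthonormal basis whose first vector is $g/\|g\|$, the first diagonal entry of $P_k$ is $g^Tv/\|g\|^2$, and its Schur complement is $\xi I$. Therefore
$$\det P_k=\frac{\xi^2g^Tv}{\|g\|^2}\ge\frac{cr^3}{\alpha},\qquad\operatorname{cond}(P_k)\le\frac{\|P_k\|^3}{\det P_k}\le\frac C{\alpha^2}.\qquad\square$$

Choosing the blocks appropriately shows that (C4′) cannot be relaxed for any $q$.

**Theorem 6.2.** *Let $n\ge3$, $\delta<1/2$, and $q\in(0,\infty]$. Let $K_k>0$ be nondecreasing, with $\sum K_k^{-3/2-1/(2q)}<\infty$. Then there are $f\in C^\infty(\mathbb R^n)$ and a run of (2.1)–(2.3) satisfying (C1)–(C3), with strong Wolfe stepsizes and positive definite preconditioners, such that $M_q(k)=O(K_k)$ and $\|g_k\|\ge1$ for all $k$. The bound on the mean also holds with $\operatorname{cond}(P_j)$ in place of $\kappa_j$.*

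*Proof.* We may assume $K_0\ge1$. Put $\nu=3/2+1/(2q)$ and $\lambda=2/(2\nu-1)$. Thus $\lambda=2q/(2q+1)$ for finite $q$, and $\lambda=1$ for $q=\infty$.

For $i\ge0$, let $j=\lceil\lambda i\rceil\le i$. Define the *block of level $i$* to be
$$2^{-i},2^{-i+1},\dots,2^{-j-1},\ \underbrace{2^{-j},\dots,2^{-j}}_{2^j\text{ entries}},\ 2^{-j-1},\dots,2^{-i},$$
where the two outer parts are empty if $i=j$. Its first and last entries are $2^{-i}$, and its sum is at most $3$.

We list pairs of identical blocks, beginning at level $0$. After a pair of level $i$ that ends at index $k$, we pass to level $i+1$ if $K_k\ge4^{\lambda(i+1)}$, and otherwise remain at level $i$. Consecutive entries then have ratios in $[1/2,2]$, and
$$K_k\ge4^{\lambda i}\quad\text{whenever }k\text{ lies in a block of level }i.\tag{6.4}$$

Consider a pair of level $i$ after which the level does not increase. It has at least $2^{\lambda i}$ indices, and $K_k<4^{\lambda(i+1)}$ at each of them. Its contribution to $\sum K_k^{-\nu}$ is therefore at least
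$$2^{\lambda i}4^{-\lambda\nu(i+1)}=4^{-\lambda\nu}\,4^{-i}.$$
Each level contains at most one other pair. Since $\sum K_k^{-\nu}<\infty$, the sum of $4^{-i}$ over all pairs is finite. Lemma 6.1 now gives a run with $\|g_k\|\ge1$ and $\operatorname{cond}(P_k)\le C\alpha_k^{-2}$.

It remains to bound the means. Let $k$ lie in a block of level $i$. If $q=\infty$, then $\alpha_l^{-2}\le4^i\le K_k$ for all $l\le k$, as required.

If $q<\infty$, then $(1+2q)j\ge2qi$. The sum of $\alpha_l^{-2q}$ over a block of level $i$ is thus at most
$$2^j4^{qj}+C4^{qi}\le C2^j4^{qj}.$$
Since that block has at least $2^j$ entries, and earlier levels are no higher, the blocks preceding the current one contribute at most $Ck4^{qj}$ in total. Moreover, $2^j\le2(k+1)$, because either $j=0$ or the preceding block has at least $2^{j-1}$ entries. Hence
$$\sum_{l\le k}\alpha_l^{-2q}\le C(k+1)4^{qj}\le C(k+1)K_k^q,$$
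where the last inequality uses (6.4). □

The condition of Theorem 5.4 is needed even for the simplest strongly convex function.

**Theorem 6.3.** *Let $n\ge2$ and $f(x)=\frac12\|x\|^2$. Let $K_k>0$ be nondecreasing, with $\sum1/K_k<\infty$. Then there is a run of (2.1)–(2.3), with strong Wolfe stepsizes and positive definite preconditioners, such that*
$$P_ky_k=s_k,\qquad\operatorname{cond}(P_k)=O(K_k),\qquad\|g_k\|^2\ge3/4\quad\text{for all }k.$$

*Proof.* Put $\mu=(1+\sigma)/2$ and $h_k=a\max_{j\le k}\mu^{k-j}K_j^{-1/2}$, where $a>0$. Then
$$h_{k+1}\ge\mu h_k,\qquad h_k^{-2}\le K_k/a^2,\qquad\sum_kh_k^2\le\frac{a^2}{1-\mu^2}\sum_k\frac1{K_k}.$$
Choose $a$ so that $\sum h_k^2\le1/4$. We construct a run with $p_k=h_k$, starting from a unit vector $x_0$ and a direction with $p_0=h_0$.

Given $p_k=h_k$, take $\ell_k=(1-\sigma)h_k$. Then $f(x_k)-f(x_{k+1})=\mu\ell_kh_k$ and $g_{k+1}^Tu_k=-\sigma h_k$, so the strong Wolfe conditions hold. Also,
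$$\|x_{k+1}\|^2=\|x_k\|^2-(1-\sigma^2)h_k^2\in[3/4,1].$$

Write $g_{k+1}=-\sigma h_ku_k+z$, where $z\perp u_k$ and $\|z\|\le1$. For $\xi>0$, let
$$P_k=u_ku_k^T+\xi(I-u_ku_k^T).$$
Since $y_k=s_k$, we have $P_ky_k=s_k$. Formulas (2.2) and (2.3) give $\beta_k^+\|d_k\|=\max\{(\theta_k-1)\sigma,-\eta\}h_k$. Hence
$$d_{k+1}=\chi h_ku_k-\xi z,\qquad\chi=\max\{\theta_k\sigma,\sigma-\eta\}\in\big[\sigma/4,\ \sigma\max\{1,\theta_{\max}\}\big].$$

The resulting slope $p_{k+1}$ equals
$$\psi(\xi)=\frac{\sigma\chi h_k^2+\xi\|z\|^2}{(\chi^2h_k^2+\xi^2\|z\|^2)^{1/2}}\le\sigma h_k+\frac\xi{\chi h_k}.$$
We have $\psi(0)=\sigma h_k<h_{k+1}$ and $\psi(\chi/\sigma)=\|g_{k+1}\|>h_{k+1}$. Therefore $\psi(\xi)=h_{k+1}$ for some $\xi\in(0,\chi/\sigma)$. The upper bound on $\psi$ shows that $\xi\ge\chi(1-\sigma)h_k^2/2$. Thus $\operatorname{cond}(P_k)=\max\{\xi,1/\xi\}=O(K_k)$. □

Finally, both examples can be realized by the limited memory algorithm, including its initial standard steps.

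**Corollary 6.4.** *Let $q\in(0,\infty]$, and let $K_k>0$ be nondecreasing. In each of the following cases, there are a $C^\infty$ function and a run of the algorithm of section 4 satisfying (C1)–(C3), with $\widehat M_q(k)=O(K_k)$ and $\inf_k\|g_k\|>0$:*

(a) *$n,m\ge3$, $\delta<1/2$, and $\sum K_k^{-3/2-1/(2q)}<\infty$.*

(b) *$n,m\ge2$, $\theta_k=1$, and $\sum1/K_k<\infty$. In this case the subspace preconditioners satisfy $\widehat P_k\widehat y_k=\widehat s_k$.*

*Proof.* Take the run of Theorem 6.2 with $n=3$, or that of Theorem 6.3 with $n=2$. We prepend $n$ iterations, indexed by $-n,\dots,-1$. They will not depend on the values of $\theta_k$, so we construct the original run for the shifted sequence $\theta_{k+n}$.

Choose an orthonormal basis $e_1,\dots,e_n$ such that
$$(e_1+\dots+e_n)^Tg_0=0\quad\text{and}\quad e_n^Td_0<0.$$
To see that this is possible, fix a vector $w\perp g_0$ of length $\sqrt n$. Every unit vector $e$ with $e^Tw=1$ is the last vector of an orthonormal basis with sum $w$. These vectors span $\mathbb R^n$, so one of them has $e^Td_0\ne0$. Negate the basis if necessary.

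Put $t=g_0^Td_0/e_n^Td_0>0$. For $i=1,\dots,n$ and $k=i-n-1$, set
$$g_k=te_i,\qquad d_k=-t(e_1+\dots+e_i),\qquad x_k=x_{k+1}-\alpha d_k.$$
For large $\alpha$, the new points are distinct and lie outside a closed ball containing the original run. Modify $f$ smoothly in small disjoint neighborhoods of these points so that it has the prescribed gradients and satisfies $f(x_k)=f(x_{k+1})-\alpha g_k^Td_k$. Condition (C3) still holds. Since $g_{k+1}^Td_k=0$ for $-n\le k\le-1$, the strong Wolfe conditions hold as well.

We have $d_{-n}=-g_{-n}$. For $k\le-2$, the gradient $g_{k+1}$ is orthogonal to all previous directions. Step $k$ is therefore standard, and (2.2) gives $\beta_k=1$, which produces the prescribed $d_{k+1}$. At $x_0$, the stored directions span $\mathbb R^n$. Step $-1$ and all later steps are thus subspace steps with $\mathcal S=\mathbb R^n$, and they have $\widehat\kappa_k=\kappa_k$.

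It remains to define $P_{-1}$. Write $s=s_{-1}$ and $y=y_{-1}$. Then $s^Tg_0=0$, $y^Td_0=0$, and $s^Ty>0$. Let $\Pi$ be the orthogonal projector onto $\{y,g_0\}^\perp$, and put
$$P_{-1}=\frac{ss^T}{s^Ty}+\frac{d_0d_0^T}{|g_0^Td_0|}+\Pi.$$
This matrix is positive definite, because no nonzero vector in $\operatorname{span}\{y,g_0\}$ is orthogonal to both $s$ and $d_0$. It satisfies $P_{-1}y=s$ and $P_{-1}g_0=-d_0$. Hence $\beta_{-1}=0$, step $-1$ produces $d_0$, and the original run follows.

Since $K_k$ is nondecreasing, adding finitely many initial iterations preserves the bound $O(K_k)$ on the means. □

## 7. Conclusions.

The uniform bounds on the preconditioners in the convergence theorems of [8] can be replaced by a growth bound on any power mean of their condition numbers. Under (C1)–(C3), a nondecreasing bound $K_k$ on the mean of order $q$ guarantees $\liminf\|g_k\|=0$ if $\sum K_k^{-3/2-1/(2q)}$ diverges. For $n\ge3$ and $\delta<1/2$, it gives this guarantee only if the series diverges. With a convex objective, or with $\theta=1$ and the secant equation in the limited memory algorithm, the exponent improves to $1$ and is again exact.

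The counterexamples use preconditioners and Wolfe stepsizes chosen for the purpose. They do not show that the L-BFGS matrices and the line search of a particular code can attain the thresholds. They also do not establish necessity in Theorem 5.2 when $n=2$ or $\delta\ge1/2$.
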